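\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}

\title{Properties from Noise: The Equivariances and Imitators of Additive Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering the latent state of a dynamical system from nonlinear observations is a basic task of unsupervised representation learning. Ahuja, Hartford and Bengio showed that the state is identified up to the equivariances and imitators of the mechanisms that drive it. Which maps are these? We answer this question for every mechanism $Z_{t+1}=f(Z_t)+V_t$ on $\R^d$ in which $f$ has dense range, with no assumption on the law of $V_t$. When decoders are bi-Lipschitz and both $f$ and the noise law are unknown, the ambiguities are exactly the bijections that are linear plus periodic under the closed group generated by the noise. Hence the state is identified up to an affine map \emph{if and only if} the noise is non-lattice. The most general earlier result that we know of needs a smooth positive density, whereas here $d+2$ atoms can suffice. For bounded noise the criterion extends to all diffeomorphisms, and for noise with a density it extends to all measurable invertible decoders. We also give a necessary and sufficient condition for identification from affine mechanisms with varying offsets, which refutes a conjecture of the same authors.
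\end{abstract}

\section{Introduction}

A generative model can reproduce its training distribution perfectly while its latent variables bear little relation to the quantities that produced the data. With independent and identically distributed observations this cannot be avoided, since many nonlinear changes of latent coordinates fit equally well \citep{hyvarinen1999,locatello2019}. Sequences carry more information, because the coordinates must also be compatible with the way the system moves.

\citet{ahuja2021} made this precise. Suppose that we observe $x=g(z)$ and that a mechanism $m$ updates $z$. Their main theorem says that if $m$ is known, then $z$ is identified up to the \emph{equivariances} of $m$, the bijections that commute with it. If only a hypothesis class is known, one must add the bijections that conjugate $m$ to another member of the class, called an \emph{imitator}. The same holds for stochastic mechanisms with equality in distribution. These results turn identification into a functional equation. They do not solve that equation, and its solution set could be a single map or an infinite-dimensional group.

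Later work has solved it for additive noise, $Z_{t+1}=f(Z_t)+V_t$, under conditions on the density of $V_t$. \citet{laiz2025} treat Gaussian noise. The most general result that we know of is due to \citet{duffy2026}, who allow an unknown density that is positive everywhere, continuously differentiable, of finite variance, and has a nondegenerate local maximum. Simple systems fall outside these conditions. Picture several balls on a table, and let an unseen hand nudge one of them in each frame. The noise lies on a union of planes, so it has no density, and its coordinates are dependent. If the hand chooses among finitely many moves, the noise is even discrete.

In this paper we solve the equation for \emph{every} noise law. Our main result, Theorem~\ref{thm:main}, says that a bi-Lipschitz change of coordinates that keeps the noise additive in distribution must keep it additive for each individual value of the noise. Consequently the answer depends only on the closed group $H$ generated by differences of noise values: the ambiguities are the linear maps plus $H$-periodic perturbations. Without noise, $H=\{0\}$ and we are back at the theorem of \citet{ahuja2021}. When $H=\R^d$, only affine maps survive, even though the learner knows neither $f$ nor the noise law.

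If the noise generates a smaller group, the dynamics can spread it to other directions. Section~\ref{sec:affine} determines exactly when linear dynamics do so, and shows that two offsets typically identify the state in any dimension. Section~\ref{sec:rough} removes the Lipschitz assumption for bounded noise and for noise with a density. In the second case it also allows $f$ to have bounded range. Section~\ref{sec:existing} derives and extends several known identification theorems, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:discussion} states what remains open.

\section{Identification from additive mechanisms}

\paragraph{Data generation process}
The state $Z_t$ lies in $\R^d$, and the decoder $g$ is a bijection from $\R^d$ onto a set $\mathcal X\subseteq\R^n$. The system evolves as
\begin{equation}\label{eq:dgp}
X_t\leftarrow g(Z_t),\qquad Z_{t+1}\leftarrow f_t(Z_t)+V_t,
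\end{equation}
where $V_t$ is independent of the past and has an arbitrary Borel law $\nu_t$. We call the pair $(f,\nu)$ an \emph{additive mechanism} with \emph{drift} $f$. Deterministic mechanisms are the case $\nu=\delta_0$. Moving a constant from the noise to the drift does not change the transitions, so we regard pairs related in this way as the same mechanism. We use this freedom to arrange that $0\in\supp\nu_t$.

Let $\mathcal M^*$ be the set of mechanisms that occur in \eqref{eq:dgp}, and let $\mathcal M\supseteq\mathcal M^*$ be the learner's hypothesis class of additive mechanisms. The class of all additive mechanisms is denoted $\mathcal M_{\mathsf{add}}$. A candidate decoder is another bijection $\tilde g:\R^d\to\mathcal X$. All decoders and their inverses, the encoders, are Borel. The candidate satisfies the \emph{observation identity} if for each $(f,\nu)\in\mathcal M^*$ there is $(\tilde f,\tilde\nu)\in\mathcal M$ such that, with $V\sim\nu$ and $\tilde V\sim\tilde\nu$,
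\begin{equation}\label{eq:obs}
g\big(f(g^{-1}(x))+V\big)\eqd\tilde g\big(\tilde f(\tilde g^{-1}(x))+\tilde V\big)\qquad\text{for all }x\in\mathcal X.
\end{equation}
Throughout we write $a=\tilde g^{-1}\circ g$ for the map from true to learned latents. Applying $\tilde g^{-1}$ to both sides shows that \eqref{eq:obs} is equivalent to
\begin{equation}\label{eq:imit}
a\big(f(z)+V\big)\eqd\tilde f(a(z))+\tilde V\qquad\text{for all }z\in\R^d.
\end{equation}
For additive mechanisms, this equivalence is the content of Theorems 2.1, 2.3 and 3.1 of \citet{ahuja2021}. Our task is to find the maps $a$ that solve \eqref{eq:imit}.

\subsection{Identifying encoders under an arbitrary noise law}

We make two assumptions, neither of which concerns the noise.

\begin{assumption}\label{as:dense}
The drift of each mechanism in $\mathcal M^*$ has dense range in $\R^d$.
\end{assumption}

\begin{assumption}\label{as:lip}
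The true decoder and the candidate decoders are bi-Lipschitz.
\end{assumption}

The drift need not be continuous or injective. Assumption~\ref{as:lip} holds, for example, for leaky-ReLU networks with injective weight matrices. We only use its consequence that $a$ is bi-Lipschitz.

\begin{definition}
\textbf{Noise group.} The noise group $H$ is the smallest closed subgroup of $\R^d$ that contains $\supp\nu$ for every $(f,\nu)\in\mathcal M^*$. The noise is \emph{non-lattice} if $H=\R^d$. We write $\mathcal A_H$ for the set of bi-Lipschitz bijections of $\R^d$ of the form
\[
a(z)=Lz+\phi(z),\qquad L\text{ linear},\qquad \phi(z+\gamma)=\phi(z)\quad\text{for all }z\in\R^d,\ \gamma\in H.
\]
\end{definition}

Since $L\gamma=a(\gamma)-a(0)$ for $\gamma\in H$, the law $L_\#\nu$ of $LV$ is determined by $a$.

\begin{theorem}\label{thm:main}
Suppose that the data follow \eqref{eq:dgp} and that Assumptions~\ref{as:dense} and~\ref{as:lip} hold. Then $\tilde g=g\circ a^{-1}$ satisfies the observation identity if and only if
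\[
a\in\mathcal A_H\qquad\text{and}\qquad\big(a\circ f\circ a^{-1},\,L_\#\nu\big)\in\mathcal M\quad\text{for every }(f,\nu)\in\mathcal M^*.
\]
In that case the displayed mechanism is the only $(\tilde f,\tilde\nu)$ for which \eqref{eq:obs} holds. In particular, for $\mathcal M=\mathcal M_{\mathsf{add}}$ the encoder is identified exactly up to $\mathcal A_H$.
\end{theorem}

There may be no density to differentiate. The proof instead differentiates a family of maps that preserve the noise law, which gives a \emph{linear} convolution equation for the inverse Jacobian of $a$.

\begin{proof}
Suppose that \eqref{eq:imit} holds for a mechanism $(f,\nu)\in\mathcal M^*$. Let $S=\supp\nu$, and let $K$ be a Lipschitz constant for both $a$ and $a^{-1}$.

\emph{Step 1: a map between location families.} Distinct translates of a probability measure are distinct. Hence $h(f(z)):=\tilde f(a(z))$ is well defined on the range of $f$, and for $y$ in that range
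\begin{equation}\label{eq:loc}
a(y+V)\eqd h(y)+\tilde V,\qquad\text{equivalently}\qquad a^{-1}\big(h(y)+\tilde V\big)\eqd y+V.
\end{equation}
If the translates of one law by $c$ and by $c'$ can be coupled at distance at most $r$ almost surely, then $|c-c'|\le r$. To see this, project onto the direction of $c-c'$ and compare least medians. Applying this to the pair $a(y+V),\,a(y'+V)$ and to the pair $a^{-1}(h(y)+\tilde V),\,a^{-1}(h(y')+\tilde V)$ gives
\[
K^{-1}|y-y'|\le|h(y)-h(y')|\le K|y-y'|.
\]
By Assumption~\ref{as:dense}, $h$ extends to $\R^d$ with the same bounds. By continuity, \eqref{eq:loc} then holds for all $y$.

\emph{Step 2: linearization.} By Rademacher's theorem, $a$ and $h$ are differentiable almost everywhere. Their derivatives are invertible, with inverses of norm at most $K$. Fix $u\in\R^d$. Define the bounded Borel vector field $F(x)=Da(x)^{-1}u$, with $F=0$ where $a$ is not differentiable.

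By Fubini's theorem, for Lebesgue-almost every $y$ the map $h$ is differentiable at $y$ and $a$ is almost surely differentiable at $y+V$. Fix such a $y$, put $w=Dh(y)^{-1}u$, and for $s\in\R$ set
\[
V^{(s)}=a^{-1}\Big(a(y+sw+V)-h(y+sw)+h(y)\Big)-y.
\]
The two forms of \eqref{eq:loc} show that $V^{(s)}\eqd V$. Also $V^{(0)}=V$ and $|V^{(s)}-V|\le2K^2|s||w|$. Wherever the bi-Lipschitz map $a$ is differentiable, its inverse is differentiable at the image point. The chain rule therefore gives, almost surely,
\[
\frac{d}{ds}V^{(s)}\Big|_{s=0}=Da(y+V)^{-1}\big(Da(y+V)w-u\big)=w-F(y+V).
\]
For each $\omega\in\R^d$ the expectation $\E\,e^{i\omega\cdot V^{(s)}}$ does not depend on $s$. Differentiating it by dominated convergence yields
\[
\E\big[e^{i\omega\cdot V}\,\omega\cdot(F(y+V)-w)\big]=0.
\]
Replace $\omega$ by $\epsilon\omega$, divide by $\epsilon$ and let $\epsilon\to0$. This shows that $w=\E F(y+V)$. Now introduce the operators
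\[
T_vG=G(\cdot+v),\qquad PG=\E\,T_VG,\qquad C_\omega G=\E\big[e^{i\omega\cdot V}(T_V-P)G\big].
\]
We have proved that
\begin{equation}\label{eq:lin}
C_\omega(\omega\cdot F)=0\quad\text{almost everywhere, for every }\omega\in\R^d.
\end{equation}

\emph{Step 3: solving the linear equation.} Each $C_\omega$ is convolution with a finite complex measure. These operators commute with each other and with mollification. Let $G$ be a mollification of $F$, so that $G$ is bounded and continuous and satisfies \eqref{eq:lin} everywhere.

If $\omega_1,\dots,\omega_d$ is a basis of $\R^d$, then $C_{\omega_1}\cdots C_{\omega_d}$ annihilates each $\omega_j\cdot G$, and so it annihilates $G$. With independent copies $V_1,\dots,V_d$ of $V$, this reads
\[
\E\Big[e^{i(\omega_1\cdot V_1+\dots+\omega_d\cdot V_d)}\,\big((T_{V_1}-P)\cdots(T_{V_d}-P)G\big)(y)\Big]=0.
\]
For fixed $y$, the left side is the Fourier transform of a finite vector-valued measure on $(\R^d)^d$. It is continuous and bases are dense, so this measure is zero. Its density with respect to $\nu^{\otimes d}$ is continuous and hence vanishes on $S^d$. Thus $(T_{v_1}-P)\cdots(T_{v_d}-P)G=0$ for all $v_1,\dots,v_d\in S$. Since $0\in S$, we may subtract the value at $v_j=0$, one index at a time, to get
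\begin{equation}\label{eq:diff}
(T_{v_1}-I)\cdots(T_{v_d}-I)\,G=0\qquad\text{for all }v_1,\dots,v_d\in S.
\end{equation}
Take all $v_j$ equal to $v\in S$. Then $k\mapsto G(y+kv)$ is a polynomial on $\Z$. It is bounded and therefore constant, so $T_vG=G$.

Removing the mollification and letting $u$ run through a basis gives $Da(x+v)=Da(x)$ for almost every $x$. The Lipschitz map $a(\cdot+v)-a$ thus has derivative zero almost everywhere, and so it is constant.

\emph{Step 4: the structure of $a$.} Let $\Pi(a)$ be the set of $\gamma\in\R^d$ for which $a(\cdot+\gamma)-a$ is a constant, and call that constant $\ell(\gamma)$. Then $\Pi(a)$ is a closed subgroup and $\ell$ is a continuous homomorphism on it. Step 3 applies to every mechanism in $\mathcal M^*$, so $H\subseteq\Pi(a)$. In a suitable basis a closed subgroup of $\R^d$ has the form $\R^j\times\Z^k\times\{0\}$. Hence $\ell|_H$ extends to a linear map $L$, and $a-L$ is $H$-periodic. This proves $a\in\mathcal A_H$.

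Finally, let $a$ be any element of $\mathcal A_H$. Since $V\in H$ almost surely,
\[
a(f(z)+V)=a(f(z))+LV\qquad\text{almost surely}.
\]
So \eqref{eq:imit} holds if and only if $a\circ f-\tilde f\circ a$ is a constant $c$ and $\tilde V\eqd LV+c$. This says that $(\tilde f,\tilde\nu)$ is the mechanism $(a\circ f\circ a^{-1},L_\#\nu)$, which completes both directions.
\end{proof}

The theorem gives an exact criterion for affine identification.

\begin{corollary}\label{cor:affine}
In the setting of Theorem~\ref{thm:main} with $\mathcal M=\mathcal M_{\mathsf{add}}$, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item The encoder is identified up to affine maps.
\item The noise is non-lattice.
\item There is no $\xi\ne0$ such that $|\E\,e^{i\xi\cdot V}|=1$ for every noise law in $\mathcal M^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $0\in\supp\nu$, we have $|\E\,e^{i\xi\cdot V}|=1$ exactly when $\xi\cdot\supp\nu\subseteq2\pi\Z$. A closed subgroup $H$ is proper exactly when $\xi\cdot H\subseteq2\pi\Z$ for some $\xi\neq0$. Hence (b) and (c) are equivalent. If $H=\R^d$, then $H$-periodic maps are constant and (a) holds. Otherwise
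\begin{equation}\label{eq:wiggle}
a(z)=z+\frac{\sin(\xi\cdot z)}{2|\xi|^2}\,\xi
\end{equation}
is a non-affine element of $\mathcal A_H$.
\end{proof}

\textbf{Illustrating Theorem~\ref{thm:main}.} Let $z$ list the positions of the balls from the introduction, and let each nudge be uniform on a small disc. Then $H$ contains the plane of each ball, so $H=\R^d$. For a discrete example, let $V$ have support $\{0,e_1,\dots,e_d,\alpha\}$, where $1,\alpha_1,\dots,\alpha_d$ are rationally independent. Kronecker's theorem gives $H=\R^d$, so $d+2$ atoms can suffice. A single law with $d+1$ atoms never does, because $d$ vectors cannot generate a dense subgroup.

\paragraph{Known mechanisms}
If there is one mechanism and it is known, the theorem lists its equivariances in distribution. They are the $a\in\mathcal A_H$ such that, for some constant $c$,
\[
a\circ f=f\circ a+c\qquad\text{and}\qquad LV+c\eqd V.
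\]
For $\nu=\delta_0$ this is the condition $a\circ f=f\circ a$ of \citet[Theorem 2.1]{ahuja2021}. Any non-lattice noise, however small, removes all non-affine solutions. If in addition $\nu$ has no affine symmetry and $f$ commutes with no nonzero translation, then $\tilde g=g$.

\subsection{Identifying encoders when the drift is affine}\label{sec:affine}

If the hand nudges only the velocities of the balls, then $H$ is a proper subspace. The dynamics carry these nudges into the positions, and a learner who knows that the drift is affine can exploit this.

Let $M$ be an invertible matrix and $\mathcal B\subseteq\R^d$ a nonempty set of offsets, and put $m_b(z)=Mz+b$. Fix $b_0\in\mathcal B$ and write $m=m_{b_0}$. Let $\Gamma$ be the closed group generated by the vectors $M^k(b-b_0)$ with $k\in\Z$ and $b\in\mathcal B$, and let $\Gamma^\perp=\{\xi:\xi\cdot\Gamma\subseteq2\pi\Z\}$.

\begin{definition}
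\textbf{Controllability and resonance.} The pair $(M,\mathcal B)$ is \emph{controllable} if $\Gamma$ spans $\R^d$. A \emph{resonance} is a nonzero $\xi\in\Gamma^\perp$ whose orbit under $M^{\mathsf T}$ has exactly $k<\infty$ elements and for which $e^{i\xi\cdot m^k(0)}$ is an eigenvalue of $M^k$.
\end{definition}

Controllability is Kalman's rank condition for the differences $b-b_0$. There is no resonance if $\Gamma=\R^d$, or if no eigenvalue of $M$ is a root of unity.

\begin{theorem}\label{thm:affine}
If $(M,\mathcal B)$ is controllable and has no resonance, then the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{Known mechanisms.} Every continuous map $a$ that commutes with all $m_b$ has the form $a(z)=z+q$ with $Mq=q$.
\item \emph{Unknown mechanisms.} If $a$ is a homeomorphism and the maps $a\circ m_b\circ a^{-1}$ are affine with a common linear part, then $a$ is affine.
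\item \emph{Unobserved offsets.} Suppose that $Z_{t+1}=MZ_t+V_t$, where the law of $V_t$ has support $\mathcal B$, and that $\mathcal M$ consists of all additive mechanisms with affine drift. Under Assumption~\ref{as:lip}, the encoder is identified up to affine maps.
\end{enumerate}
In every other case, some non-affine bi-Lipschitz bijection commutes with all $m_b$, and (i), (ii) and (iii) all fail.
\end{theorem}

The proof is in Appendix~\ref{app:affine}. Theorem 2.2 of \citet{ahuja2021} identifies the state up to an offset from $d+1$ affinely independent known offsets. It assumes distinct eigenvalues, an analytic bijection $a$, and a further regularity condition on $a$. By part (i), two offsets suffice for generic $M$ in any dimension, and the encoder need not be assumed differentiable or even invertible.

\citet{ahuja2021} conjecture in a footnote that their regularity condition holds for all analytic maps and can be dropped. Resonances show that this is false. Take $d=1$, $M=-1$ and $\mathcal B=\{0,1\}$. All their other hypotheses hold, yet the analytic diffeomorphism $a(z)=z+\sin(2\pi z)/(4\pi)$ commutes with both mechanisms.

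\section{Decoders that are not Lipschitz}\label{sec:rough}

Assumption~\ref{as:lip} cannot simply be deleted from Theorem~\ref{thm:main}. Let $V$ be uniform on the unit disc of the plane $\{z_3=0\}\subset\R^3$, and let $a$ rotate $(z_1,z_2)$ by the angle $z_3$. Then $a(y+V)\eqd a(y)+V$ for all $y$, although $a(z+e_1)-a(z)$ depends on $z$.

The criterion for \emph{affine} identification is more robust. In this section there is one true mechanism $(f,\nu)$, and $\mathcal M=\mathcal M_{\mathsf{add}}$. We begin with diffeomorphisms, the class that \citet{ahuja2021} use for stochastic mechanisms.

\begin{theorem}\label{thm:bounded}
Suppose that $f$ has dense range and that $V$ is bounded. Then all $C^1$ diffeomorphisms $a$ that solve \eqref{eq:imit} are affine if and only if the noise is non-lattice.
\end{theorem}

The proof is in Appendix~\ref{app:bounded}. When the noise has a density $p$, even continuity of the decoders is unnecessary. We can also replace Assumption~\ref{as:dense} by the requirement that the range of $f$ be dense in some open set $U$. This is enough to identify the prediction $f(Z_t)$. To identify the state itself, different states must also give different likelihoods to the points of $U$.

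\begin{assumption}\label{as:sep}
There is an open set $U_0$, some $\epsilon$-neighborhood of which lies in $U$, such that the functions $y\mapsto p(x-y)$, for $x\in\R^d$, are nonzero and pairwise non-proportional in $L^1(U_0)$.
\end{assumption}

\begin{theorem}\label{thm:density}
Suppose that $\nu$ has a Lebesgue density $p$ and that the closure of the range of $f$ contains a nonempty connected open set $U$. Let $g$ and $\tilde g$ be any Borel decoders that satisfy \eqref{eq:obs}. Then there is an invertible affine map $A$ with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $\tilde f(a(z))=A(f(z))$ whenever $f(z)\in\overline U$.
\item Under Assumption~\ref{as:sep}, $a-A$ is constant almost everywhere.
\end{enumerate}
Assumption~\ref{as:sep} holds for every density if $U=\R^d$. It holds for every $U$ if $p$ is real-analytic, or positive and strictly log-concave.
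\end{theorem}

The proof is in Appendix~\ref{app:density}. The theorem covers, for instance, a saturating drift such as the coordinatewise $\tanh$ with Gaussian, Cauchy or finite Gaussian-mixture noise.

With Laplace noise the same drift does not identify the state. Let $d=2$, $U=(-1,1)^2$ and $p(v)=\frac14e^{-|v_1|-|v_2|}$. On the quadrant $Q=(1,\infty)^2$, each density $p(x-y)$ with $y\in U$ is a multiple of $e^{-x_1-x_2}$. Take a nonzero $\psi\in C_c^\infty(Q)$. The flow of the vector field $e^{x_1+x_2}(-\partial_2\psi,\partial_1\psi)$ preserves $e^{-x_1-x_2}\,dx$ and is the identity outside $Q$. At a small positive time it is a smooth, bi-Lipschitz, non-affine map $a$ that solves \eqref{eq:imit} with $\tilde f=f\circ a^{-1}$ and $\tilde\nu=\nu$. So Assumption~\ref{as:sep} cannot be deleted from part (ii), nor Assumption~\ref{as:dense} from Theorem~\ref{thm:main}.

\section{Existing results in the light of the noise group}\label{sec:existing}

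The proof of Theorem~\ref{thm:density} uses $f$ only through the set of $y$ for which \eqref{eq:loc} holds. The drift may therefore depend on several past states or on observed covariates. In this form, with $U=\R^d$, it contains Theorem 2.2 of \citet{duffy2026}: their normalizations of location and covariance reduce our affine map to an orthogonal one. They anticipate that their smoothness and support conditions on the density could be relaxed. Theorem~\ref{thm:density} removes these, together with the conditions on moments, on a local maximum, and on the regularity of the drift and decoders. Corollary~\ref{cor:affine} shows what takes the place of a density when there is none.

Once $a$ is affine, linear arguments separate the individual coordinates.

\begin{corollary}\label{cor:disentangle}
Let there be one true mechanism, whose drift has dense range. Suppose that $a$ is bi-Lipschitz, or that $a$ is a $C^1$ diffeomorphism and $V$ is bounded, or that $V$ has a density. Then a solution $a$ of \eqref{eq:imit} agrees almost everywhere with a composition of a permutation, a coordinatewise scaling and an offset in each of the following cases.
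\begin{enumerate}[label=(\alph*),nosep]
\item Both $V$ and $\tilde V$ have independent coordinates, and those of $V$ are non-lattice and non-Gaussian.
\item Both $V$ and $\tilde V$ take values in the union of the coordinate axes, and $\supp\nu$ meets every axis in an uncountable set.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:disentangle}. Theorem 4.1 of \citet{ahuja2021}, which extends \citet{klindt2020}, treats $f(z)=z$ with known generalized Laplace noise and a known initial law. In part (a) the drift and the noise law are unknown, and the initial law plays no role. Appendix A.8 of \citet{ahuja2021} discusses bounded noise in the limit of vanishing step size. Part (a) needs no limit, and \eqref{eq:wiggle} shows why lattice noise has to be excluded at any fixed step size. Part (b) is a counterpart of the sparse-perturbation result of \citet{ahuja2022} in which the perturbations are unlabeled and act on top of an unknown drift.

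\section{Related works}\label{sec:related}

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.21\textwidth}p{0.28\textwidth}p{0.23\textwidth}p{0.16\textwidth}}
\toprule
\textbf{Result}&\textbf{Noise}&\textbf{Drift}&\textbf{Decoders}\\
\midrule
\citet{ahuja2021}, Theorem 4.1&known generalized Laplace&identity&diffeomorphic\\
\citet{laiz2025}&Gaussian&bijective&injective\\
\citet{duffy2026}&positive $C^1$ density, finite variance, a nondegenerate local maximum&surjective, locally Lipschitz, full rank a.e.&locally bi-Lipschitz\\
\midrule
Corollary~\ref{cor:affine}&any non-lattice law (necessary and sufficient)&dense range&bi-Lipschitz\\
Theorem~\ref{thm:bounded}&any bounded non-lattice law&dense range&diffeomorphic\\
Theorem~\ref{thm:density}&any density&dense range&Borel\\
Theorem~\ref{thm:density}&any analytic density&somewhere dense range&Borel\\
\bottomrule
\end{tabular}
\caption{Conditions under which additive mechanisms identify the state up to an affine map or better.}
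\label{tab:compare}
\end{table}

Nonlinear independent component analysis obtains identification from independence together with temporal structure or auxiliary variables \citep{hyvarinen2017,khemakhem2020}. \citet{xi2023} describe the indeterminacies of general latent variable models by Borel automorphisms. As in \citet{ahuja2021}, this reduces identification to a problem that must then be solved for each model. Recent results on latent dynamics and world models include \citet{tolle2026}, \citet{klindt2026} and \citet{zhang2026}. They address interventions, training objectives and controlled transitions, and are complementary to our question about the noise law.

In econometrics, \eqref{eq:dgp} is a transformation model. \citet{horowitz1996} studied the scalar case, and \citet{matzkin2008} and \citet{berry2018} studied simultaneous equations. The latter allow the regressors to vary over a small open set, as Theorem~\ref{thm:density} does, using exclusion restrictions and conditions on a smooth density. The closest work to ours is \citet{duffy2026}; see Table~\ref{tab:compare}. They also treat a heteroskedastic extension, which we do not.

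\textbf{Rigidity} The idea of showing that $a$ is an isometry and concluding that it is affine appears in \citet{klindt2020} and \citet{zimmermann2021}, for noise whose density is a function of a norm. Theorem~\ref{thm:density} applies that idea to the total variation distance between translates. \citet{kivioja2017} prove that isometries between connected nilpotent Lie groups with left-invariant distances inducing the manifold topology are affine. This would give the isometry step of our proof when $U=\R^d$. We need a local version and prove it directly, using the averaging argument for uniformly distributed measures of \citet{christensen1970}. The Fourier argument on a torus in Theorem~\ref{thm:affine} follows the rigidity theory of toral maps of \citet{adler1965} and \citet{walters1968}. The product in Step 3 of Theorem~\ref{thm:main} is the top term of the decomposition of \citet{hoeffding1948}, and the tensor identity in Appendix~\ref{app:bounded} is the classical one for Killing fields.

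\section{Discussion and limitations}\label{sec:discussion}

For additive mechanisms with dense range and bi-Lipschitz decoders, the equivariances and imitators are now explicit. When the drift and noise are unknown, they depend only on the group that the noise generates. The characterization of \citet{ahuja2021} also covers noise that depends on the state and other latent spaces, and we do not compute its solutions there. Within the additive class, we do not know whether every diffeomorphism that solves \eqref{eq:imit} is affine when the noise is non-lattice, unbounded and has no density. Apart from Theorem~\ref{thm:affine}(i), we assume invertible encoders. Finally, our statements concern exact equality of distributions. Noise can be non-lattice and still lie very close to a lattice, so a finite-sample theory will need a quantitative form of Corollary~\ref{cor:affine}(c).

\newpage
\appendix
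\section{Appendix}

\subsection{Proof of Theorem \ref{thm:affine}}\label{app:affine}

\begin{proof}
\emph{Parts (i) and (ii).} In both parts $a$ is continuous and
\[
a(Mz+b)=\tilde Ma(z)+\tilde b\qquad\text{for all }z\in\R^d,\ b\in\mathcal B,
\]
where $\tilde M$ is invertible and $\tilde b$ depends on $b$. In part (i), $\tilde M=M$ and $\tilde b=b$.

Define $\Pi(a)$ and $\ell$ as in Step 4 of the proof of Theorem~\ref{thm:main}. Subtracting the identities for $b$ and $b_0$ shows that $b-b_0\in\Pi(a)$ and $\ell(b-b_0)=\tilde b-\tilde b_0$. For every $k\in\Z$, the map $a\circ m^k-\tilde M^ka$ is constant. Hence $\gamma\in\Pi(a)$ implies $M^k\gamma\in\Pi(a)$ and $\ell(M^k\gamma)=\tilde M^k\ell(\gamma)$. It follows that $\Gamma\subseteq\Pi(a)$.

By controllability, $\ell|_\Gamma$ has a unique linear extension $L$, and $LM=\tilde ML$. The map $\phi=a-L$ is a continuous function on the compact torus $\R^d/\Gamma$, which may be a single point. In part (i), $L$ fixes the generators of $\Gamma$, so $L=I$. In part (ii), $a$ is surjective and $\phi$ is bounded, so $L$ is surjective. In both parts, then, $\tilde M$ is similar to $M$.

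Let $\phi_\xi\in\mathbb C^d$, for $\xi\in\Gamma^\perp$, be the Fourier coefficients of $\phi$. Since $M\Gamma=\Gamma$, the matrix $M^{\mathsf T}$ permutes $\Gamma^\perp$. Since $\phi\circ m^k-\tilde M^k\phi$ is constant, comparing coefficients at the frequency $(M^{\mathsf T})^k\xi$ gives
\begin{equation}\label{eq:fourier}
\tilde M^k\phi_{(M^{\mathsf T})^k\xi}=e^{i\xi\cdot m^k(0)}\phi_\xi\qquad\text{for all }\xi\in\Gamma^\perp\setminus\{0\},\ k\in\Z.
\end{equation}
If the orbit of $\xi$ has exactly $k$ elements and $\phi_\xi\neq0$, then \eqref{eq:fourier} makes $\xi$ a resonance, which is excluded.

If the orbit is infinite, then Bessel's inequality and \eqref{eq:fourier} give $\tilde M^k\phi_\xi\to0$ both as $k\to\infty$ and as $k\to-\infty$. The vectors with this property form an invariant subspace. On it, $\tilde M^k$ and $\tilde M^{-k}$ both tend to zero in norm, while their product is the identity. So the subspace is trivial and $\phi_\xi=0$.

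Thus $\phi$ is constant and $a$ is affine. In part (i), $a(z)=z+q$, and commuting with $m$ forces $Mq=q$.

\emph{Part (iii).} Apply Theorem~\ref{thm:main} with drift $m$ and noise $V_t-b_0$. It shows that $a\circ m\circ a^{-1}$ is affine and that $b-b_0\in\Pi(a)$ for all $b\in\mathcal B$. Hence each $a\circ m_b\circ a^{-1}$ differs from $a\circ m\circ a^{-1}$ by a constant, and part (ii) applies.

\emph{The converse.} It suffices to find a non-affine Lipschitz map $\Phi:\R^d\to\mathbb C^d$ with $\Phi\circ m_b=M\Phi$ for all $b\in\mathcal B$. Indeed, the real or the imaginary part of $\Phi$ is then a non-affine real solution $\phi$. For small $\epsilon>0$, the map $z\mapsto z+\epsilon\phi(z)$ is a bi-Lipschitz bijection that commutes with every $m_b$. It is a counterexample to each of (i), (ii) and (iii).

Suppose first that $\xi$ is a resonance with an orbit of size $k$. Choose $w\ne0$ with $M^kw=e^{i\xi\cdot m^k(0)}w$. Then $\psi(z)=e^{i\xi\cdot z}w$ satisfies $\psi\circ m^k=M^k\psi$, and therefore
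\[
\Phi=\sum_{j=0}^{k-1}M^{-j}\,\psi\circ m^j
\]
satisfies $\Phi\circ m=M\Phi$. This is a trigonometric polynomial with nonzero coefficients at $k$ distinct nonzero frequencies in $\Gamma^\perp$. It is thus Lipschitz, non-affine and $\Gamma$-periodic. Periodicity gives $\Phi\circ m_b=\Phi\circ m$.

Suppose instead that $(M,\mathcal B)$ is not controllable. The span of $\Gamma$ is a proper $M$-invariant subspace. So there are $\eta\in\mathbb C^d\setminus\{0\}$ and $\lambda\ne0$ with $\eta^{\mathsf T}\Gamma=\{0\}$ and $\eta^{\mathsf T}M=\lambda\eta^{\mathsf T}$. Choose $w\neq0$ with $Mw=\lambda w$, and take $\eta$ and $w$ real if $\lambda$ is real. With $\beta=\eta^{\mathsf T}b_0$ we have $\eta^{\mathsf T}m_b(z)=\lambda\eta^{\mathsf T}z+\beta$ for all $b\in\mathcal B$.

If $\lambda=1$, take $\Phi(z)=\sin(\kappa\,\eta^{\mathsf T}z)\,w$, where $\kappa\neq0$ and $\kappa\beta\in2\pi\Z$. If $\lambda\ne1$, the function $\zeta(z)=\eta^{\mathsf T}z+\beta/(\lambda-1)$ satisfies $\zeta\circ m_b=\lambda\zeta$. Choose $\kappa\ne0$ with $\kappa\log|\lambda|\in2\pi\Z$ and set
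\[
\Phi=\zeta\,\sin\big(\kappa\log|\zeta|\big)\,w,
\]
with $\Phi=0$ where $\zeta=0$. This map is Lipschitz, and $\Phi\circ m_b=\lambda\Phi=M\Phi$. The affine function $\zeta$ maps $\R^d$ onto $\R$ if $\lambda$ is real, and onto $\mathbb C$ otherwise. On a suitable line, $\Phi$ is therefore $t\mapsto t\sin(\kappa\log|t|)\,w$, which is not affine.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}

We use the following identity twice. If an array $t_{ijk}$ is antisymmetric in $(i,j)$ and symmetric in $(j,k)$, then it vanishes, because
\[
t_{ijk}=-t_{jik}=-t_{jki}=t_{kji}=t_{kij}=-t_{ikj}=-t_{ijk}.
\]

\begin{proof}
If $H\ne\R^d$, then \eqref{eq:wiggle} is a non-affine solution. Assume that $H=\R^d$ and let $a$ be a solution. The covariance of $V$ is invertible, so after a linear change of the true coordinates we may take it to be $I$.

As before, \eqref{eq:loc} holds on the range of $f$, and it shows that $\tilde V$ is bounded. Taking expectations gives $h(y)=\E\,a(y+V)-\E\tilde V$. This formula extends $h$ to a $C^1$ map on $\R^d$, and \eqref{eq:loc} extends by continuity. The second form of \eqref{eq:loc} gives $y=\E\,a^{-1}(h(y)+\tilde V)-\E V$. Differentiating this shows that $Dh(y)$ is invertible for all $y$.

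The field $F=(Da)^{-1}u$ is continuous. For fixed $y$ and $|s|\le1$, every expectation in Steps 2 and 3 of the proof of Theorem~\ref{thm:main} now involves only continuous functions on a compact set. Those steps therefore give \eqref{eq:lin} at every point and \eqref{eq:diff} with $G=F$, without a global bound on $F$.

With the other increments fixed, the set of $v_j$ for which \eqref{eq:diff} holds is the group of periods of a continuous function. This group is closed and contains $S$, so it is $\R^d$. Treating one index at a time, we obtain \eqref{eq:diff} for all $v_1,\dots,v_d\in\R^d$. Hence all distributional derivatives of $F$ of order $d$ vanish, and $F$ is a polynomial.

In \eqref{eq:lin}, replace $\omega$ by $\epsilon\omega$, divide by $\epsilon$ and differentiate at $\epsilon=0$. This gives
\[
\Cov\big(\omega\cdot V,\ \omega\cdot F(y+V)\big)=0\qquad\text{for all }\omega,y\in\R^d.
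\]
Every partial derivative of $F$ inherits this identity. For an affine field with Jacobian $J$ it reads $\omega^{\mathsf T}J\omega=0$, so $J$ is antisymmetric.

Suppose that $F$ has degree at least two. Then $F$ or one of its partial derivatives is a field $Q$ of degree exactly two. Each $\partial_kQ$ is affine, so $\partial_j\partial_kQ_i$ is antisymmetric in $(i,j)$. It is also symmetric in $(j,k)$ and hence zero, a contradiction. So $F$ is affine with an antisymmetric Jacobian.

Let $F_k$ be the field for $u=e_k$, let $J_k$ be its Jacobian, and put $\psi=a^{-1}$. Then $\partial_k\psi=F_k\circ\psi$, so $\psi$ is smooth and $\partial_j\partial_k\psi=J_k\,\partial_j\psi$. The array $\partial_i\psi\cdot\partial_j\partial_k\psi$ is antisymmetric in $(i,j)$ and symmetric in $(j,k)$, so it vanishes. The vectors $\partial_i\psi$ form a basis at each point. Hence all second derivatives of $\psi$ vanish, and $a$ is affine.
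\end{proof}

\subsection{Proof of Theorem \ref{thm:density}}\label{app:density}

We write $|E|$ for Lebesgue measure and use one classical result.

\textbf{Result 1 (Invariance of domain).} A continuous injection from an open subset of $\R^d$ into $\R^d$ is an open map.

\begin{proof}
Define $h$ on the range of $f$ as before, so that \eqref{eq:loc} holds there. Let $\rho(u)$ be the total variation distance between the laws of $V$ and $u+V$. Define $\tilde\rho$ in the same way from $\tilde V$. Both functions are even and vanish only at $0$. The function $\rho$ is continuous because translation is continuous in $L^1$.

Moreover, $\tilde\rho(u_n)\to0$ implies $u_n\to0$. Indeed, tightness keeps $u_n$ bounded, and translation by any limit point fixes $\tilde\nu$. The same holds for $\rho$. Thus the symmetric sets $N_r=\{\rho<r\}$ and $\tilde N_r=\{\tilde\rho<r\}$ have diameters tending to zero as $r\to0$, and $N_r$ is an open neighborhood of $0$.

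\emph{Step 1: $h$ is an isometry.} A Borel bijection with Borel inverse preserves total variation distance. So \eqref{eq:loc} gives
\begin{equation}\label{eq:iso}
\tilde\rho\big(h(y)-h(y')\big)=\rho(y-y').
\end{equation}
It follows that $h$ is uniformly continuous and extends to the closure of the range of $f$. As $y_n\to y$, the law of $a(y_n+V)$ converges in total variation to that of $a(y+V)$, and the law of $h(y_n)+\tilde V$ converges weakly to that of $h(y)+\tilde V$. Hence \eqref{eq:loc} holds on the closure, and so does \eqref{eq:iso}. In particular, $h$ is continuous and injective on $U$. By Result 1 it is a homeomorphism from $U$ onto an open set.

\emph{Step 2: $h$ scales volume by a constant.} Fix $y_0\in U$ and an open ball $O\ni y_0$ with $\overline O\subset U$. For small $r$ we have $\overline O+N_r\subset U$ and $h(\overline O)+\tilde N_r\subset h(U)$. Then \eqref{eq:iso} gives
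\begin{equation}\label{eq:balls}
h(y+N_r)=h(y)+\tilde N_r\qquad\text{for all }y\in O.
\end{equation}
In particular $\tilde N_r$ is open. The formula $\mu(E)=|h(E)|$ defines a Radon measure on $U$ that is positive on nonempty open sets. For $\varphi\in C_c(O)$, equation \eqref{eq:balls}, Fubini's theorem and the uniform continuity of $\varphi$ yield
\[
\frac{|\tilde N_r|}{|N_r|}\int\varphi(y)\,dy=\int\varphi(y)\frac{\mu(y+N_r)}{|N_r|}\,dy=\int\Big(\frac1{|N_r|}\int_{N_r}\varphi(x-u)\,du\Big)\mu(dx)\longrightarrow\int\varphi\,d\mu
\]
as $r\to0$. Hence $|\tilde N_r|/|N_r|$ has a limit in $(0,\infty)$, and on $O$ the measure $\mu$ is that multiple of Lebesgue measure.

\emph{Step 3: $h$ is affine.} Take $r$ so small that also $y_0+N_r+N_r\subset O$. Let $W$ and $W'$ be independent and uniform on $N_r$. By Step 2, for every $y\in y_0+N_r$ the vector $h(y+W)-h(y)$ is uniform on the bounded symmetric set $\tilde N_r$. It has mean zero and a second moment $\tau^2$ that does not depend on $y$. Put
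\[
D=h(y_0+W+W')-h(y_0+W),\qquad D'=h(y_0+W')-h(y_0).
\]
Then $\E|D|^2=\E|D'|^2=\tau^2$. The mean-zero property at $y_0+W'$ and at $y_0$ gives $\E[D\mid W']=D'$. Therefore $\E|D-D'|^2=0$.

By continuity, the function $k(w)=h(y_0+w)-h(y_0)$ satisfies $k(w+w')=k(w)+k(w')$ for all $w,w'\in N_r$. Being continuous, it is linear near $0$. So $h$ is locally affine. Since $U$ is connected, $h$ agrees on $\overline U$ with one affine map $A$, which is invertible because $h$ is injective. This proves (i).

\emph{Step 4: $a$ is affine.} Replace $a$ by $A^{-1}\circ a$ and transform $\tilde V$ by the linear part of $A^{-1}$. We may then assume that $a(y+V)\eqd y+\tilde V$ for all $y\in U$. Take $U_0$ and $\epsilon$ from Assumption~\ref{as:sep} and fix $u$ with $|u|<\epsilon$. The Borel automorphism
\[
\sigma(x)=a^{-1}\big(a(x+u)-u\big)
\]
preserves the law of $y+V$ for every $y\in U_0$. It therefore preserves, for each Borel set $E\subseteq U_0$, the finite measure with density
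\[
q_E(x)=\int_Ep(x-y)\,e^{-|y|^2}\,dy.
\]
By Assumption~\ref{as:sep}, $q_{U_0}>0$ everywhere. A Borel automorphism that preserves two measures also preserves the Radon--Nikodym derivative of one with respect to the other. Hence $q_E/q_{U_0}$ is $\sigma$-invariant almost everywhere.

Let $E$ run through the countably many intersections of $U_0$ with rational boxes. We find that, for almost every $x$, the functions $p(\sigma(x)-\cdot)$ and $p(x-\cdot)$ are proportional in $L^1(U_0)$. Assumption~\ref{as:sep} forces $\sigma(x)=x$, that is, $a(x+u)=a(x)+u$ almost everywhere. So $a(x)-x$ is invariant almost everywhere under each small translation, and hence under each translation. By Fubini's theorem it is constant almost everywhere. This proves (ii).

\emph{Step 5: verifying Assumption~\ref{as:sep}.} If $U=\R^d$, take $U_0=\R^d$. Two proportional translates of a probability density are equal, and so the translation vectors coincide. In the other two cases let $U_0$ be a ball with closure in $U$. A real-analytic density cannot vanish on a ball, and proportionality of two translates on a ball extends to $\R^d$. If $\log p$ is finite and strictly concave and $x\ne x'$, then $\log p(x-y)-\log p(x'-y)$ is continuous in $y$ and strictly monotone in the direction $x-x'$. It is therefore not almost everywhere constant on $U_0$.
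\end{proof}

\subsection{Proof of Corollary \ref{cor:disentangle}}\label{app:disentangle}

As in linear independent component analysis \citep{comon1994}, we use the following theorem, which needs no moment assumption.

\textbf{Result 2 (Darmois--Skitovich; see \citealp[Chapter 3]{kagan1973}).} Let $Y_1,\dots,Y_d$ be independent real random variables. If $\sum_j\alpha_jY_j$ and $\sum_j\beta_jY_j$ are independent, then every $Y_j$ with $\alpha_j\beta_j\ne0$ is Gaussian or constant.

\begin{proof}
In both cases the differences of points of $\supp\nu$ generate a dense subgroup of each axis, so $H=\R^d$. By Corollary~\ref{cor:affine}, Theorem~\ref{thm:bounded} or Theorem~\ref{thm:density}, we have $a(z)=Lz+q$ with $L$ invertible. This holds everywhere in the first two settings, and almost everywhere when $V$ has a density. In each setting, \eqref{eq:imit} gives $\tilde V\eqd LV+c$ for a constant $c$.

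In case (a), apply Result 2 to each pair of rows of $L$. It shows that every column of $L$ has at most one nonzero entry. In case (b), the map $v\mapsto Lv+c$ sends infinitely many points of the $j$th axis into the union of the axes. Two of them land on the same axis, so again the $j$th column of $L$ has at most one nonzero entry. An invertible matrix with this property is the product of a permutation matrix and a diagonal matrix.
\end{proof}

\end{document}
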